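\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{parskip}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathrm E}
\newcommand{\LEXP}{\mathcal{LEXP}}
\newcommand{\UEXP}{\mathcal{UEXP}}
\newcommand{\EXP}{\mathcal{EXP}}
\newcommand{\FEXP}{\mathcal{FEXP}}
\newcommand{\WHILE}{\texttt{WHILE}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\bt}{\operatorname{bot}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\step}[1]{\textit{\underline{#1:}}}

\title{Analyzing Expected Outcomes of Probabilistic Programs is Hard
with Two Variables, One Multiplication, and No Tests}
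\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study probabilistic programs that never test their variables: all branching
is done by coins of constant rational bias, and all assignments are polynomials
whose values stay nonnegative. Every positive lower semicomputable real is shown
to be the expected outcome of one such program, with two variables and a single
product of variables, in which only three rational constants vary. For these
programs, equality of the expected outcome with a given rational is
$\Pi^0_2$--complete and verifying a strict upper bound is $\Sigma^0_2$--complete,
just as for arbitrary programs. Both counts are optimal: with one variable, finite
expected outcomes are computable, and without products of variables, expected
outcomes are computable in polynomial time. If coin biases may be polynomials in
the variables, almost--sure termination is $\Pi^0_2$--complete with three
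variables and no tests.
\end{abstract}

\section{Introduction}

A probabilistic program~\cite{kozen} may toss coins while it runs, so the final
value of each variable is random. Two basic tasks in the analysis of such a
program are to find the mean of this value, called the expected outcome, and to
decide whether the program terminates with probability one.

Kaminski and Katoen~\cite{kk14} located both tasks in the arithmetical hierarchy.
Strict lower bounds on an expected outcome can be enumerated, strict upper bounds
form a $\Sigma^0_2$--complete problem, and both exact values and almost--sure
termination are $\Pi^0_2$--complete; see also~\cite{kk15,kkm19}. Their reductions
draw random numbers and then simulate an arbitrary ordinary program, including
its loop guards. They close by asking for classes of programs whose upper bounds
can be enumerated, and by suggesting a normal form that keeps sampling apart from
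computing.

An obvious candidate for such a class is obtained by forbidding guards. The
control flow is then a finite Markov chain, termination is trivial, and the data
never influence which instruction comes next. Much of automated moment analysis
works in or near this setting. Closed forms for moments can be computed for loops
with finite--valued guards and no nonlinear cyclic dependency among the
variables~\cite{bks19,moment}. Beyond this class, several related problems are
known to be hard. M\"ullner \emph{et al.}~\cite{strong} show that strongest moment
invariants are uncomputable with branching statements, and at least as hard as
the Skolem problem without them. For non--probabilistic polynomial programs,
strongest algebraic invariants are uncomputable~\cite{hopw}, and undecidability
of positivity for polynomial maps has recently been reported~\cite{positivity}.

So polynomial arithmetic is known to cause undecidability even without guards. We
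are not aware of earlier work that determines which numbers are expected outcomes
of programs without guards, or how much arithmetic the completeness results
of~\cite{kk14} require. We answer both questions.

We first show that expected outcomes of test--free programs are computable in
polynomial time if all assignments are affine, and that finite expected outcomes
are computable if there is only one variable. Our main result is that the next
case is already as hard as the general one. There is a fixed loop $S$, which
applies randomly chosen affine contractions to $x$ and $y$, such that the expected
final value of $y$ in
\[
\begin{array}{l}
S;\quad x := 1+x-\rho\cdot y-\gamma;\quad y := \varepsilon;\\
\WHILE\,[\tfrac12]\,\{\, y := 2\cdot x\cdot y;\ \ x := 2-x \,\}
\end{array}
\]
can be made \emph{exactly equal} to any given positive lower semicomputable real,
or to $\infty$, by a computable choice of the rationals $\rho,\gamma,\varepsilon$.
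Here $\WHILE\,[\frac12]$ repeats as long as a fair coin shows heads. With three
variables and one cubic assignment, the same holds without subtraction. Finally,
if coin biases may be polynomials in the variables, almost--sure termination is
$\Pi^0_2$--complete with three variables and no tests.

In particular, Chaitin's $\Omega$ is the expected outcome of the program above
for suitable constants, and no class containing these programs has enumerable
upper bounds. We also obtain a normal form for expected outcomes: up to adding an
arbitrarily small prescribed rational, every program can be effectively replaced
by one of the above shape. This replacement does not preserve the output
distribution.

The construction starts from two classical ideas. One is the simulation of Turing
machines by Post's correspondence problem, in its infinite
version~\cite{ruohonen}. The other is the representation of pairs of words by
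affine contractions, used for probabilistic automata~\cite{paz} and, in the planar
form needed here, by Dube~\cite{dube}; see also~\cite{jk}. These ideas show that
it is undecidable whether two coordinates can coincide. In our programs they never
coincide, and the expected outcome measures how often they come close. The new
step is to choose the probabilities so that the simulated machine controls the
contribution of each near miss. The machine can then compute how much it has
contributed so far and steer the total to a prescribed limit.

\section{Preliminaries}

We use the classes $\Sigma^0_n$ and $\Pi^0_n$ and many--one reductions as
in~\cite{odifreddi}. Let $(\varphi_e)_{e\in\N}$ be a standard numbering of the
partial computable functions from $\N$ to $\Z$. The set of indices $e$ for which
$\varphi_e$ has infinite domain is $\Pi^0_2$--complete. A number
$\alpha\in[0,\infty]$ is \textbf{lower semicomputable} if it is the limit of a
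computable nondecreasing sequence of rationals.

\begin{theorem}[Recursion Theorem with Parameters~\cite{odifreddi}]\label{thm:rec}
For every partial computable $\psi$ there is a total computable $f$ such that
$\varphi_{f(a)}(i)\simeq\psi(a,f(a),i)$ for all $a,i$.
\end{theorem}

General probabilistic programs are those of~\cite{kk14}. They are built from
assignments, sequencing, guarded while--loops, and choices
$\{P_1\}\,[p]\,\{P_2\}$ with rational $p$. Variables hold nonnegative rationals
and start at $0$.

\begin{definition}[Expected Outcomes and Their Decision Problems]
The \textbf{expected outcome} $\E_P(v)\in[0,\infty]$ is the sum, over all
terminating runs of $P$, of the probability of the run times the final value of
$v$. For rational $q$, the triple $(P,v,q)$ belongs to $\LEXP$, $\UEXP$, or $\EXP$
if $q<\E_P(v)$, $q>\E_P(v)$, or $q=\E_P(v)$, respectively. The pair $(P,v)$ belongs
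to $\FEXP$ if $\E_P(v)<\infty$.
\end{definition}

Summing over runs of bounded length shows that $\E_P(v)$ is lower semicomputable,
uniformly in $P$ and $v$. In particular $\FEXP\in\Sigma^0_2$.

\begin{theorem}[\cite{kk14,kk15}]\label{thm:kk}
$\LEXP$ is $\Sigma^0_1$--complete, $\UEXP$ is $\Sigma^0_2$--complete, and $\EXP$
is $\Pi^0_2$--complete.
\end{theorem}

We call a problem complete \textbf{for a class of programs} if its hardness is
witnessed by reductions that produce only programs of that class.

\section{Test--Free Probabilistic Programs}

\begin{definition}[Test--Free Programs]
Consider the programs generated by
\[
P ~::=~ v := f ~\mid~ P;P ~\mid~ \{P\}\,[p]\,\{P\} ~\mid~ \WHILE\,[p]\,\{P\},
\]
where $f$ is a polynomial in the variables with rational coefficients and
$p\in(0,1)$ is rational. The loop $\WHILE\,[p]\,\{P\}$ stops with probability
$1-p$, and otherwise executes $P$ and starts over. Such a program is
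\textbf{test--free} if on no run does a right--hand side evaluate to a negative
number. It is \textbf{affine} if all right--hand sides have degree at most one,
and \textbf{subtraction--free} if all their coefficients are nonnegative.
\end{definition}

In the syntax of~\cite{kk14}, a loop $\WHILE\,[p]$ is written with a flag that
records the last coin toss. We regard this flag as control state and do not count
it as a variable. The nonnegativity condition is there because the semantics
of~\cite{kk14} replaces negative values by $0$, which is a hidden test. It is
automatic for subtraction--free programs, and it will be evident for the other
programs we construct. The algorithms of Section~\ref{sec:upper} take it as a
promise.

A test--free program can be drawn as a finite \textbf{flowchart}. Each edge
carries a positive rational probability and either an assignment or the identity
map. Every location is reachable from the start, and the exit, which has no
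outgoing edge, is reachable from every location. Hence the program terminates
almost surely, and its number of steps has an exponentially decreasing tail. For a
path $\pi$ we write $p(\pi)$ for the product of its probabilities and $f_\pi$ for
the composition of its maps.

\section{Programs with Computable Expected Outcomes}\label{sec:upper}

We begin with the two cases in which the hardness results fail. Both rest on a
standard fact.

\begin{lemma}[Nonnegative Rational Series]\label{lem:series}
Let $F(\tau)=\sum_n a_n\tau^n$ be a rational function with all $a_n\ge0$. Then
$\sum_n a_n$ is finite iff $F$ has no pole in $(0,1]$, and in that case it equals
$F(1)$.
\end{lemma}

\begin{proof}
Let $r$ be the radius of convergence. If $r>1$, there is no pole in $(0,1]$ and
the sum is $F(1)$. If $r\le1$, then $r$ is a pole by Pringsheim's
theorem~\cite[Theorem IV.6]{fs}, and
$\sum_n a_n\ge\lim_{\tau\uparrow r}F(\tau)=\infty$.
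\end{proof}

The affine case is a routine use of moment recurrences as in~\cite{bks19,moment}.

\begin{theorem}[No Multiplication]\label{thm:affine}
For affine test--free programs, $\E_P(v)$ is rational or infinite and can be
computed in polynomial time.
\end{theorem}

\begin{proof}
For each location $\ell$, record the probability of being at $\ell$ after exactly
$n$ steps and the expectation of each variable on this event. These numbers form a
vector $m_n$ with $m_{n+1}=Am_n$, where $A$ is a rational matrix read off the
flowchart. The contribution $a_n\ge0$ of the runs of length $n$ to $\E_P(v)$ is an
entry of $m_n$, so $\sum_n a_n\tau^n$ is an entry of $(I-\tau A)^{-1}m_0$.
Computing this rational function in lowest terms and checking for a pole in
$(0,1]$ take polynomial time. Now apply Lemma~\ref{lem:series}.
\end{proof}

With one variable, the degrees may be arbitrary. The point is that a large value
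entering a nonlinear cycle makes the expected outcome infinite, unless it is bound
to be overwritten.

\begin{theorem}[One Variable]\label{thm:one}
There is an algorithm that, given $k\in\N$ and a test--free program $P$ with a
single variable $x$ and $\E_P(x)<\infty$, computes $\E_P(x)$ to within $2^{-k}$.
\end{theorem}

\begin{proof}
\step{Constant Assignments}
Call an edge a reset if its polynomial is constant. Put
$V(\ell,a)=\sum_\pi p(\pi)f_\pi(a)$, where $\pi$ ranges over the reset--free paths
from location $\ell$ to the exit. If $P$ can reach $\ell$ with $x=a$, then all
terms are nonnegative and $V(\ell,a)$ is finite. Cutting each run after its last
reset gives
\[
\E_P(x)=V(\text{start},0)+\sum_{r\text{ a reset}}N_r\cdot V(\ell_r,a_r).
\]
Here $r$ leads to $\ell_r$ and assigns $a_r$, and $N_r$ is the expected number of
traversals of $r$, a rational computable from the finite Markov chain. So it
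suffices to approximate $V(\ell_0,a_0)$ for a reachable pair $(\ell_0,a_0)$.

Delete all resets, and then all locations that no longer lead to the exit. If
$\ell_0$ is deleted, then $V(\ell_0,a_0)=0$. Otherwise we work in the remaining
graph, where every $f_\pi$ is nonconstant, and ``reachable'' means reachable from
$(\ell_0,a_0)$. Call a location \emph{wild} if it leads to a cycle containing an
edge of degree at least $2$, and \emph{tame} otherwise. The exit is tame, and so is
every successor of a tame location.

\step{Tame Locations}
For tame $\ell$ we compute $r_\ell\in\Q[X]$ such that $V(\ell,a)=r_\ell(a)$
whenever $(\ell,a)$ is reachable. Let $g_{n,\ell}=\sum_\pi p(\pi)f_\pi$, summed
over the paths of length $n$ from $\ell$ to the exit. Such a path uses each
nonlinear edge at most once, so $\deg g_{n,\ell}\le K$, where $K$ is the product of
the degrees of all edges. The tuples $g_n=(g_{n,\ell})_{\ell\text{ tame}}$ satisfy
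$g_{n+1}=Tg_n$ for the linear operator
\[
(Tg)_\ell=\sum_{\text{edges }\pi\colon\ell\to\ell'}p(\pi)\cdot(g_{\ell'}\circ f_\pi).
\]
They lie in a space of finite dimension, so we can find a linear dependence among
them, and applying powers of $T$ turns it into a linear recurrence. We can
therefore compute rational functions $F_0,\dots,F_K$ with
\[
\sum_n g_{n,\ell}(X)\,\tau^n=\sum_{i\le K}F_i(\tau)X^i .
\]
Let $c_i$ be the constant term of the Laurent expansion of $F_i$ at $\tau=1$, and
let $r_\ell=\sum_i c_iX^i$. If $(\ell,a)$ is reachable, then by
Lemma~\ref{lem:series} the function $\sum_iF_i(\tau)a^i$ is regular at $1$ with
value $V(\ell,a)$. This value is its constant Laurent coefficient, which is
$r_\ell(a)$.

\step{Wild Locations}
For wild $\ell$ we compute $b_\ell$ such that $a\le b_\ell$ whenever $(\ell,a)$ is
reachable. Choose a path $\pi_1$ from $\ell$ to some $\ell'$, a cycle $\pi_2$ at
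$\ell'$ with $\deg f_{\pi_2}\ge2$, and a path $\pi_3$ from $\ell'$ to the exit.
Compute $b\ge2$ and $c>0$ such that $|f_{\pi_2}(a)|\ge|a|^{3/2}$ and
$|f_{\pi_3}(a)|\ge c|a|$ for $|a|\ge b$. Then compute $b_\ell$ such that
$|f_{\pi_1}(a)|\ge b$ for $a>b_\ell$. If $(\ell,a)$ were reachable with
$a>b_\ell$, the path $\pi_1\pi_2^n\pi_3$ would contribute at least
\[
c\cdot p(\pi_1)\,p(\pi_3)\cdot p(\pi_2)^n\cdot2^{(3/2)^n}
\]
to $V(\ell,a)$. This is unbounded in $n$, contradicting finiteness.

\step{Approximation}
If $\ell_0$ is tame, we are done. Otherwise cut each path at its first tame
location $\ell(\pi)$, so that
$V(\ell_0,a_0)=\sum_\pi p(\pi)\,r_{\ell(\pi)}(f_\pi(a_0))$. Just before the last
edge of $\pi$ the location is wild, so the value of $x$ lies in a known bounded
interval. Hence all factors $r_{\ell(\pi)}(f_\pi(a_0))$ are bounded by one
computable constant. The paths $\pi$ of length greater than $n$ have total
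probability at most that of $P$ running for more than $n$ steps. This probability
is computable and tends to $0$, so we can truncate the sum with any desired error.
\end{proof}

\begin{corollary}\label{cor:one}
$\EXP$ is not $\Pi^0_2$--hard for affine test--free programs, nor for test--free
programs with one variable.
\end{corollary}

\begin{proof}
In the affine case it is decidable. For one variable we semi--decide
$q\ne\E_P(x)$. Search in parallel for a lower bound exceeding $q$, and for a $k$ on
which the algorithm of Theorem~\ref{thm:one} returns a value at distance more than
$2^{-k}$ from $q$. If $\E_P(x)$ is finite, one of the searches succeeds iff
$q\ne\E_P(x)$. If it is infinite, then $q\ne\E_P(x)$ and the first search
succeeds. So only $\Pi^0_1$ sets can be reduced to these instances.
\end{proof}

\section{A Fixed Affine Sampler}\label{sec:sampler}

We now construct the loop $S$. We first attach weights to a Turing machine, then
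transfer them to a set of tiles, and finally turn them into probabilities.

Our machines are deterministic, have one two--way infinite tape with blank $\Box$,
and may move left, move right, or stay. Given a weight $\lambda(q)$ for each state
and a run with states $q_0,q_1,\dots$, we write $W_t=\prod_{r<t}\lambda(q_r)$. The
next lemma provides a machine that decides how high $W_t$ climbs, however long it
needs to make the decision.

\begin{lemma}[A Machine That Controls Its Weight]\label{lem:machine}
There is a machine $M$ with a total transition function and weights
$\lambda(q)\in\{\frac14,\frac12,2,4\}$ whose run on input $e$ is divided into
phases, the end of a phase being marked by a designated state. Let $t_i$ be the
time at which phase $i$ begins, with $t_0=0$, and let $H_i=W_{t_i}$. If
$\varphi_e(0)=0$ and $\varphi_e(1),\dots,\varphi_e(i+1)$ are defined, then phase
$i$ ends, $H_{i+1}=2^{-\varphi_e(i+1)}$, and
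\[
\sum_{t_i\le t<t_{i+1}}W_t\le2H_i+H_{i+1}.
\]
\end{lemma}

\begin{proof}
Take a machine $M_0$ that starts on the blank to the left of
$\mathtt I^i\#\mathtt I^e$ and acts as follows. It computes
$\delta=\varphi_e(i+1)-\varphi_e(i)$. It passes exactly $\max(\delta,0)$ times
through a special state $q_+$ and exactly $\max(-\delta,0)$ times through a special
state $q_-$. Then it restores the initial tape and head position and halts.

The machine $M$ consists of two copies of $M_0$ and starts in the first, with
$i=0$. From the halting state of the first copy it passes, without moving, to the
initial state of the second. From the halting state of the second it writes
$\mathtt I$, moves left, and passes to the initial state of the first. This step
increases $i$ and ends the phase. In the first copy all states have weight
$\frac12$, except that $q_+$ has weight $\frac14$. In the second all have weight
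$2$, except that $q_-$ has weight $4$.

The two halves of a phase perform the same computation, so they have the same
length $n$. The product of the weights over the phase is thus
$2^{-n-\max(\delta,0)}\cdot2^{n+\max(-\delta,0)}=2^{-\delta}$, which gives the
formula for $H_{i+1}$ by induction. For $0\le r\le n$ we have
$W_{t_i+r}\le2^{-r}H_i$ and $W_{t_{i+1}-r}\le2^{-r}H_{i+1}$. Sum the first bound
over $0\le r<n$ and the second over $1\le r\le n$.
\end{proof}

From now on $M$ is fixed, with tape alphabet $\Gamma$. Its run is infinite for
every $e$, even if some phase never ends. We write a configuration as a word
$\langle\,\xi\,q\,\zeta\,\rangle$, where $\xi,\zeta\in\Gamma^+$, the head scans the
first letter of $\zeta$, and the brackets are letters too.

\begin{definition}[Weighted Tiles]
A \textbf{tile} $j$ is a pair of words $(\tp(j),\bt(j))$ with a weight $\lambda_j$.
The \textbf{plain tiles} are:
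\begin{enumerate}
\item $(a,\ a)$ for $a\in\Gamma$, and $(\,\langle\,,\ \langle\Box\,)$ and
$(\,\rangle\,,\ \Box\rangle\,)$, all of weight $\frac12$;
\item for each $c\in\Gamma$ and each transition that reads $a$ in state $q$, writes
$b$, and enters $q'$, the tile $(cqa,\ q'cb)$, $(cqa,\ cq'b)$, or $(cqa,\ cbq')$,
according as the head moves left, stays, or moves right. Its weight is
$\lambda(q)/2$.
\end{enumerate}
The \textbf{barred tiles} are copies of the plain tiles over a disjoint, barred
copy of the alphabet. They all have weight $2$. Let $J$ be the set of all tiles. We
extend $\tp$ and $\bt$ to sequences of tiles by concatenation.
\end{definition}

Fix $e$, and let $K_0=\langle\Box\,q_0\,\Box\#\mathtt I^e\rangle$ be the initial
configuration. A configuration word $K_t$ has exactly one factorization into tops
of plain tiles, and the corresponding bottoms spell a word $K_{t+1}$ for the next
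configuration. \textbf{Sweep $t$} is this sequence of plain tiles followed by its
barred copy. Let $w^*=j_1j_2\cdots$ be the concatenation of all sweeps, and put
$\kappa=K_0\overline{K_0}$. Then $w^*$ is computable from $e$, and
\begin{equation}\label{eq:solution}
\tp(w^*)=K_0\overline{K_0}\,K_1\overline{K_1}\cdots=\kappa\,\bt(w^*).
\end{equation}
Put $\Lambda_n=\lambda_{j_1}\cdots\lambda_{j_n}$ and $L_n=|\tp(j_1\cdots j_n)|$. We
say that $n\ge0$ \textbf{belongs to} sweep $t$ if $j_{n+1}$ is part of that sweep.
The purpose of the barred tiles is to make the following estimate independent of
the length of the tape.

\begin{lemma}[Weight of a Sweep]\label{lem:sweep}
The sum of $\Lambda_n$ over all $n$ belonging to sweep $t$ lies in $[W_t,12W_t]$.
\end{lemma}

\begin{proof}
A sweep has equally many plain and barred tiles, so the product of the weights in
sweep $t$ is $\lambda(q_t)$. Hence $\Lambda_n=W_t$ for the first $n$ belonging to
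sweep $t$. Let the sweep have $2N$ tiles. Then $\Lambda_{n+r}\le4\cdot2^{-r}W_t$
for $0\le r<N$, and $\Lambda_{n+2N-r}=2^{-r}\lambda(q_t)W_t\le4\cdot2^{-r}W_t$ for
$1\le r\le N$. These terms sum to at most $8W_t+4W_t$.
\end{proof}

Identify the letters, plain and barred, with the digits $1,\dots,m$. The digit $0$
will serve as padding. For a finite sequence $w\in J^*$, let $n(w)$ be the length
of the longest common prefix of $w$ and $w^*$. A departure from $w^*$ becomes
visible within three letters:

\begin{lemma}[Prompt Mismatch]\label{lem:mismatch}
If $w\in J^*$ and $n=n(w)$, then $\tp(w)0^\omega$ and $\kappa\bt(w)0^\omega$ first
differ at one of the positions $L_n+1$, $L_n+2$, $L_n+3$.
\end{lemma}

\begin{proof}
Let $s$ be the infinite word in~\eqref{eq:solution}, and write
$w=j_1\cdots j_nw'$. No bottom is shorter than its top, and $|\kappa|\ge3$, so
$\kappa\bt(w)$ agrees with $s$ on the first $L_n+3$ positions. Also $\tp(w)$ agrees
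with $s$ on the first $L_n$ positions. Suppose that $\tp(w)0^\omega$ agreed with
$s$ on the next three as well. Then $w'$ is nonempty, because $s$ contains no $0$.

The first tile of a nonempty sequence is determined by the first three letters of
its padded top word. Indeed, no top begins with a state letter, so the first top
has length three exactly if the second letter is a state letter, and different
tiles have different tops. Hence $w'$ begins with $j_{n+1}$, contrary to the
definition of $n$.
\end{proof}

Fix an integer $B$ with $B\ge4m+1$ and $B^2\ge4|J|$, and put
$\val(a_1\cdots a_k)=\sum_ia_iB^{-i}\in[0,\frac14]$. Define
\[
p_j=\lambda_j\,B^{-2|\tp(j)|}\quad(j\in J),\qquad p=\sum_{j\in J}p_j .
\]
Since all $\lambda_j\le2$, we have $p\le\frac12$.

\begin{definition}[The Sampler]
$S$ is the following affine, subtraction--free program, in which the choice of $j$
abbreviates nested binary choices:
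\[
\begin{array}{l}
x:=0;\ \ y:=0;\\
\WHILE\,[p]\,\{\ \text{choose } j\in J\text{ with probability }p_j/p\text{ and execute}\\
\qquad x:=B^{-|\tp(j)|}\cdot x+\val(\tp(j));\quad
       y:=B^{-|\bt(j)|}\cdot y+\val(\bt(j))\ \}
\end{array}
\]
For $e\in\N$ let $\rho_e=B^{-|\kappa|}$ and $\gamma_e=\val(\kappa)$, both in
$(0,\frac14]$. The random variable $D_e$ is the value of $x-\rho_ey-\gamma_e$ after
executing $S$.
\end{definition}

Note that $S$ does not depend on $e$. For $\theta\in\{0,\frac12\}$ and
$0<|d|\le\frac14$ put
\[
R_\theta(d)=\frac{1+\theta d}{d^2},\qquad\text{so that}\qquad
\tfrac12d^{-2}\le R_\theta(d)\le2d^{-2}.
\]
The factor $B^{-2|\tp(j)|}$ in $p_j$ is chosen to cancel the growth of $R_\theta$
at a near miss, leaving only the weights.

\begin{lemma}[Contribution of a Near Miss]\label{lem:near}
For every $e$, we have $0<|D_e|\le\frac14$ on every terminating run of $S$.
Moreover, for $\theta\in\{0,\frac12\}$ we have $\E[R_\theta(D_e)]=\sum_{n\ge0}E_n$,
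where the $E_n$ are reals computable uniformly in $e$ and $n$, and
\[
\tfrac14\Lambda_n\le E_n\le2B^8\Lambda_n .
\]
\end{lemma}

\begin{proof}
Let $w$ list the tiles chosen by $S$ from last to first. Each iteration prepends
digits, so
\[
D_e=\val(\tp(w))-\val(\kappa\bt(w)),
\]
and $|D_e|\le\frac14$. If two words over $\{0,\dots,m\}$ first differ at position
$r$, their values differ by at least $\frac34B^{-r}$ and at most $B^{1-r}$. By
Lemma~\ref{lem:mismatch},
\begin{equation}\label{eq:dist}
B^{-L_n-4}\le|D_e|\le B^{-L_n}\qquad\text{whenever }n(w)=n .
\end{equation}
A given sequence $i_1\cdots i_k$ occurs as $w$ with probability
$(1-p)\,p_{i_1}\cdots p_{i_k}$. Summing over all extensions of $j_1\cdots j_n$
gives $\Pr[n(w)\ge n]=p_{j_1}\cdots p_{j_n}=\Lambda_nB^{-2L_n}$. Therefore
\[
\Pr[n(w)=n]=(1-p_{j_{n+1}})\,\Lambda_nB^{-2L_n},\qquad\text{where }
\tfrac12\le1-p_{j_{n+1}}\le1 .
\]
Let $E_n$ be the contribution of the event $n(w)=n$ to $\E[R_\theta(D_e)]$. On this
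event $\frac12B^{2L_n}\le R_\theta(D_e)\le2B^{2L_n+8}$ by~\eqref{eq:dist}, and the
two bounds follow. Restricting the sum that defines $E_n$ to $|w|<k$ yields a
computable rational, with error at most $2^{-k}\cdot2B^{2L_n+8}$.
\end{proof}

\section{Hardness of Computing Expected Outcomes}

So far the machine controls the expectation only up to constant factors. Since the
$E_n$ are computable, it can measure what it has actually contributed and make up
for the shortfall in later phases.

\begin{lemma}[Prescribing the Mean]\label{lem:exact}
Let $\theta\in\{0,\frac12\}$. From an index of a computable sequence of rationals
$0<\alpha_0\le\alpha_1\le\cdots$ with limit $\alpha\in(0,\infty]$, one can compute
$e\in\N$ and a rational $\varepsilon>0$ such that
\[
\varepsilon\cdot\E[R_\theta(D_e)]=\alpha .
\]
\end{lemma}

\begin{proof}
Put $G=48B^8$. If phase $i$ of the run on $e$ ends, let $C_i$ be the sum of the
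$E_n$ over all $n$ belonging to the sweeps $t_i,\dots,t_{i+1}-1$. Under the
hypothesis of Lemma~\ref{lem:machine}, that lemma together with
Lemmas~\ref{lem:sweep} and~\ref{lem:near} gives
\begin{equation}\label{eq:phase}
\tfrac14H_i\le C_i\le2B^8\cdot12\cdot(2H_i+H_{i+1})\le G\,(H_i+H_{i+1}).
\end{equation}
Let $\varepsilon=\alpha_0/(2G)$, $\beta_i=\alpha_i/\varepsilon$, and
$\beta=\alpha/\varepsilon$. By Theorem~\ref{thm:rec} we can compute an index $e$ of
the following procedure, which refers to $e$ itself.

\begin{quote}
On input $0$, return $0$. On input $i+1$, simulate $M$ on $e$ until phase $i$
begins. This yields $H_i$ and arbitrarily precise approximations of
\[
g_i=\beta_i-\sum_{r<i}C_r-G\,H_i .
\]
By dovetailing, search for $k\in\Z$ with $g_i/(16G)<2^{-k}<g_i/(4G)$, and return
the first one found.
\end{quote}

\step{Totality}
We show by induction that $\varphi_e(0),\dots,\varphi_e(i)$ are defined and
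$g_i>0$. For $i=0$ we have $H_0=1$ and $g_0=2G-G>0$. Assume the claim for $i$. By
Lemma~\ref{lem:machine} all phases before phase $i$ end, so the simulation on input
$i+1$ finishes. The search succeeds too, because an open interval of positive reals
whose endpoints have ratio $4$ contains a power of two, and strict inequalities
between computable reals are semi--decidable. So $\varphi_e(i+1)$ is defined, and
\begin{equation}\label{eq:choice}
\frac{g_i}{16G}<H_{i+1}<\frac{g_i}{4G}.
\end{equation}
Using $\beta_{i+1}\ge\beta_i$, then \eqref{eq:phase}, and then~\eqref{eq:choice},
\[
g_{i+1}\ \ge\ g_i-C_i+G\,H_i-G\,H_{i+1}\ \ge\ g_i-2G\,H_{i+1}\ >\ g_i/2\ >\ 0 .
\]

\step{Correctness}
All phases end, so $\E[R_\theta(D_e)]$ equals $C=\sum_iC_i$. From $g_i>0$ we get
$\sum_{r<i}C_r<\beta_i$ for all $i$, and hence $C\le\beta$. Suppose that $C<\beta$.
Then $C$ is finite, so $C_i\to0$, and $H_i\to0$ by~\eqref{eq:phase}. By the
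definition of $g_i$ it follows that $g_i\to\beta-C\in(0,\infty]$. But
$g_i<16G\,H_{i+1}\to0$ by~\eqref{eq:choice}. This contradiction shows $C=\beta$.
\end{proof}

It remains to evaluate $R_\theta$ without dividing. A coin--controlled loop does
this by summing a geometric series.

\begin{theorem}[Two Variables and One Multiplication]\label{thm:main}
For rationals $\rho,\gamma\in(0,\frac14]$ and $\varepsilon>0$, let
$P(\rho,\gamma,\varepsilon)$ be the program
\[
\begin{array}{l}
S;\quad x:=1+x-\rho\cdot y-\gamma;\quad y:=\varepsilon;\\
\WHILE\,[\tfrac12]\,\{\,y:=2\cdot x\cdot y;\ \ x:=2-x\,\}.
\end{array}
\]
All these programs are test--free. From an index of a computable nondecreasing
sequence of positive rationals with limit $\alpha\in(0,\infty]$, one can compute
$\rho,\gamma,\varepsilon$ such that $\E_{P(\rho,\gamma,\varepsilon)}(y)=\alpha$.
\end{theorem}

\begin{proof}
Throughout $S$ we have $x,y\in[0,\frac14]$. From the next assignment on, $x$ stays
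in $[\frac12,\frac32]$ and $y$ stays nonnegative. So the program is test--free.

Take $e$ and $\varepsilon$ from Lemma~\ref{lem:exact} with $\theta=\frac12$, and
let $\rho=\rho_e$ and $\gamma=\gamma_e$. Condition on $D_e=d$, where
$0<|d|\le\frac14$. In the last loop $x$ alternates between $1+d$ and $1-d$. The
loop makes exactly $n$ iterations with probability $2^{-n-1}$, and then $y$ is
$\varepsilon2^n$ times the product of the first $n$ values of $x$. Grouping the
terms for $n=2k$ and $n=2k+1$, the conditional expectation of $y$ is
\[
\frac\varepsilon2\sum_{k\ge0}(1-d^2)^k\bigl(1+(1+d)\bigr)
=\varepsilon\cdot\frac{1+d/2}{d^2}=\varepsilon R_{1/2}(d).
\]
Averaging over $d$ gives $\alpha$.
\end{proof}

Since $y:=0$ has expected outcome $0$, the expected outcomes of test--free programs
with two variables are exactly the lower semicomputable elements of $[0,\infty]$.
At the price of a third variable, subtraction can be removed as well.

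\begin{theorem}[No Subtraction]\label{thm:mono}
From an index as in Theorem~\ref{thm:main}, one can compute a subtraction--free,
test--free program $P$ with variables $x,y,z$ and $\E_P(z)=\alpha$, whose only
non--affine assignment is $z:=2\cdot x\cdot y\cdot z$.
\end{theorem}

\begin{proof}
Take $e$ and $\varepsilon$ from Lemma~\ref{lem:exact} with $\theta=0$, and let
$\rho=\rho_e$ and $\gamma=\gamma_e$. We modify $S$ so that $x+y+z=1$ holds between
iterations. Begin with $z:=1$. Each branch of the loop has the form
$x:=ax+a';\ y:=by+b'$ with $a,a',b,b'\in[0,\frac14]$. Put $\sigma=1-a'-b'\ge\frac12$
and insert
\[
z:=(\sigma-a)\,x+(\sigma-b)\,y+\sigma z
\]
at the start of the branch. The coefficients are nonnegative, and the new sum of
the variables is $\sigma(x+y+z)+a'+b'=1$. After the modified sampler, execute
\[
\begin{array}{l}
x:=(2-\gamma)\,x+(1-\gamma-\rho)\,y+(1-\gamma)\,z;\quad
y:=\gamma+(1+\rho)\,y+z;\quad z:=2\varepsilon;\\
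\WHILE\,[\tfrac12]\,\{\,z:=2\cdot x\cdot y\cdot z\,\}.
\end{array}
\]
Again all coefficients are nonnegative. By the invariant, the first two assignments
set $x=1+D_e$ and $y=1-D_e$. Given $D_e=d$, the expectation of $z$ is therefore
$\varepsilon\sum_n(1-d^2)^n=\varepsilon R_0(d)$.
\end{proof}

These two theorems transfer every hardness result on expected outcomes
from~\cite{kk14}.

\begin{corollary}[Elimination of Tests]\label{cor:complete}
From an arbitrary probabilistic program $P$, a variable $v$, and a rational
$\delta>0$, one can compute a program as in Theorem~\ref{thm:main}, and one as in
Theorem~\ref{thm:mono}, with expected outcome $\E_P(v)+\delta$. For each of these
two classes, $\LEXP$ is $\Sigma^0_1$--complete, $\UEXP$ and $\FEXP$ are
$\Sigma^0_2$--complete, and $\EXP$ is $\Pi^0_2$--complete.
\end{corollary}

\begin{proof}
Let $\alpha_i$ be $\delta$ plus the contribution to $\E_P(v)$ of the runs of length
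at most $i$, and apply the two theorems. Replacing the threshold $q$ by $q+\delta$
then reduces each problem of Theorem~\ref{thm:kk} to its restriction. For $\FEXP$,
given $a\in\N$ let
\begin{equation}\label{eq:inf}
\alpha_i=1+\bigl|\{n\le i : \varphi_a(n)\text{ halts within }i\text{ steps}\}\bigr|.
\end{equation}
The limit is finite iff $\varphi_a$ has finite domain, which is a
$\Sigma^0_2$--complete condition.
\end{proof}

By Corollary~\ref{cor:one}, neither the second variable nor the multiplication in
Theorem~\ref{thm:main} can be spared.

\begin{remark}
The shift by $\delta$ cannot be avoided in a computable translation of all programs
into subtraction--free, test--free ones. In the latter, which variables are zero
after an assignment depends only on which were zero before it. So it is decidable
whether the expected outcome is $0$, whereas for general programs it is not.
\end{remark}

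\begin{remark}
If division is allowed, Lemma~\ref{lem:exact} gives the normal form
\[
S;\quad y:=\varepsilon/(x-\rho y-\gamma)^2
\]
for positive expected outcomes. All coin tosses occur in one fixed affine loop, and
a single assignment follows. For the mean of one variable, this is a strong version
of the separation suggested in~\cite{kk14}.
\end{remark}

\section{Hardness of Deciding Almost--Sure Termination}

Test--free programs always terminate almost surely, so for termination to be hard
the data must have some influence on the control flow. We let them change the
probability of a branch, but never enable or disable it.

\begin{definition}[Programs with Polynomial Biases]
A \textbf{program with polynomial biases} is a finite flowchart whose assignments
and edge probabilities are polynomials in the variables with rational coefficients.
At every reachable state other than the exit, the probabilities of all outgoing
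edges must be strictly positive and sum to one, and all assigned values must be
nonnegative.
\end{definition}

The program in the reduction of~\cite{kk14} fails to terminate almost surely
exactly when it can reach a state from which termination is impossible.
Almost--sure termination is also known to be undecidable for systems with an
effectively regular reachability relation~\cite{ek}. In the next theorem, all
instances have the same flowchart graph, and every finite path in it from the start
has positive probability.

\begin{theorem}\label{thm:ast}
Almost--sure termination is $\Pi^0_2$--complete for programs with polynomial biases
and three variables. Hardness holds for one fixed program in which only two
rational constants vary.
\end{theorem}

\begin{proof}
The probability of terminating within $n$ steps is a computable rational.
Almost--sure termination says that for every $k$ there is an $n$ for which this
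probability exceeds $1-2^{-k}$, so the problem is in $\Pi^0_2$.

For hardness, given $a$, apply Lemma~\ref{lem:exact} with $\theta=0$ to the
sequence~\eqref{eq:inf}. We obtain an $e$ such that $\E[D_e^{-2}]=\infty$ iff
$\varphi_a$ has infinite domain. The reduction returns the program
\[
\begin{array}{ll}
   & z:=\tfrac12;\\
1: & S;\quad x:=1+x-\rho_e\cdot y-\gamma_e;\\
2: & \text{with probability }(x-1)^4\text{ go to 4, otherwise go to 3};\\
3: & \text{with probability }z^2\text{ exit, otherwise go to 2};\\
4: & z:=z-z^2;\quad\text{go to 1}.
\end{array}
\]

\step{Admissibility}
At line 2 we have $x-1=D_e$, and $0<|D_e|\le\frac14$ by Lemma~\ref{lem:near}. Once
initialized, $z$ stays in $(0,\frac12]$. So all biases lie strictly between $0$ and
$1$, and no assigned value is negative.

\step{Correctness}
A round begins at each visit to line 1 and ends almost surely. In round $n\ge0$,
the variable $z$ has a deterministic value $z_n$. From $z_0=\frac12$ and
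$1/z_{n+1}=1/z_n+1/(1-z_n)$ we get $n+1\le1/z_n\le2(n+1)$. Given that round $n$ is
reached and samples $D_e=d$, the program exits in this round with probability
\[
h_n(d)=\frac{(1-d^4)z_n^2}{d^4+(1-d^4)z_n^2},\qquad\text{so}\qquad
\frac1{1+8d^4(n+1)^2}\le h_n(d)\le\frac1{1+d^4(n+1)^2}.
\]
The first $\lfloor d^{-2}\rfloor$ lower bounds are each at least $\frac19$. The
upper bounds sum to at most $\int_0^\infty(1+d^4u^2)^{-1}\,du=\frac\pi2d^{-2}$.
Hence
\begin{equation}\label{eq:hazard}
\tfrac1{18}\,d^{-2}\le\sum_{n\ge0}h_n(d)\le2\,d^{-2}.
\end{equation}
Each round samples $D_e$ afresh, so the probability of running forever is
$\prod_n\bigl(1-\E[h_n(D_e)]\bigr)$. Every factor is positive, so the product is
$0$ iff $\sum_n\E[h_n(D_e)]=\infty$. By~\eqref{eq:hazard} this happens iff
$\E[D_e^{-2}]=\infty$, that is, iff $\varphi_a$ has infinite domain.
\end{proof}

\section{Conclusion}

The completeness results of Kaminski and Katoen for expected outcomes do not depend
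on guards or on difficult termination behaviour. They hold for programs with two
variables and one multiplication, whose control flow is one fixed finite Markov
chain and whose running time has an exponential tail. Among test--free programs
this is the limit: upper bounds can be enumerated if all assignments are affine, or
if there is one variable and the expected outcome is finite.

Two boundary cases remain open. We do not know whether subtraction--free,
test--free programs with two variables can have finite but uncomputable expected
outcomes. We also do not know whether almost--sure termination with polynomial
biases is $\Pi^0_2$--hard for fewer than three variables.

\end{document}
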